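# Honest Compression Schemes Can Require Infinite VC-Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

An honest compression scheme receives a possibly infinite labeled set together with a finite part of it. Using finitely many points of the set, it must name a hypothesis that is correct on the finite part and has no false positives on the whole set. Every class of finite VC-dimension is known to have an honest scheme. Every such class also has an ordinary compression scheme whose hypotheses form a class of finite VC-dimension. We show that the two properties cannot always be combined.

We construct a class of VC-dimension 2 on a domain of cardinality $\beth_\omega$, and a class of VC-dimension at most 3 on a domain of cardinality $\aleph_\omega$, for which the hypotheses of every honest scheme have infinite VC-dimension. The reconstruction function may be arbitrary, the number of retained points unbounded, and the set of additional information countable. No such example has VC-dimension 1, or a domain of cardinality at most $\aleph_1$. It follows that an NIP formula can fail to have an NIP uniform honest definition in every expansion of the ambient structure. It also follows that the existence of such an example on the real line is independent of ZFC.

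**Keywords:** Compression Scheme, Honest Definitions, NIP Formulas, Partition Relations.

## 1. Introduction

Let $(X,\mathcal C)$ be a concept class. A compression scheme, in the sense of Littlestone and Warmuth (1986), replaces a finite labeled sample by a few of its points, from which a consistent hypothesis is reconstructed. Livni and Simon (2013) built such schemes from *honest* hypotheses. A set $R$ is honest on $A$ with respect to a concept $C$ if $R\cap A\subseteq C$. Their method is to find a family of honest sets that has finite VC-dimension, and then to cover the positive examples by a few of its members.

To obtain this family they assume that certain derived classes, the alternating concept classes, have finite VC-dimension. They show by an example that the assumption can fail, and they suggest that other derived classes might serve instead. We study how much of the conclusion survives without the assumption.

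### 1.1. Honesty in Model Theory

Honesty originates in the work of Chernikov and Simon (2013, 2015), where $A$ is an arbitrary set. Given a finite $A_0\subseteq A$, one seeks a hypothesis, named by points of $A$, that is correct on $A_0$ and honest on all of $A$. For classes definable in NIP structures this is achieved by a scheme with three properties:

1. it retains boundedly many points;
2. it is honest on arbitrary sets;
3. its hypotheses form a class of finite VC-dimension.

The argument of Livni and Simon is stated for finite $A$, but it uses finiteness only for the set being covered. It therefore gives the same three properties under their weaker assumption (compare Chernikov and Simon, 2015, Remark 16).

For a general class of finite VC-dimension, Moran and Yehudayoff (2016) obtained properties 1 and 3, and Bays, Kaplan and Simon (2021) obtained properties 1 and 2.

### 1.2. Our Main Result

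We show that properties 2 and 3 can be incompatible, even when property 1 is given up. Theorem 9 gives a class of VC-dimension 2 on a domain of cardinality $\beth_\omega$, and a class of VC-dimension at most 3 on a domain of cardinality $\aleph_\omega$, for which every honest scheme violates property 3. We impose no definability or symmetry on the reconstruction function. Thus, for honesty on infinite sets, no family of finite VC-dimension can replace the alternating concept classes in general.

The examples need both an infinite set $A$ and a large domain. We prove that all three properties can be achieved when $|X|\le\aleph_1$, and on any domain when the VC-dimension is at most 1.

### 1.3. Related Work

The counterexample of Livni and Simon (2013, Example 2) rules out one particular family of hypotheses. Its concepts have three elements each, so listing the positive examples is a scheme with all three properties.

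For finite samples much more is now known. Cai et al. (2026) give schemes of size $O(d^2\log^2 d)$ in VC-dimension $d$. Chernikov (2026) gives bounded schemes, on arbitrary domains, whose hypotheses belong to $\mathcal C$ itself. Eshel and Kaplan (2021) proved that reconstruction can be made first order definable, and asked whether the defining formula can be chosen NIP. They showed that it can in the presence of definable Skolem functions (their Proposition 26). Our result shows that the analogue of that proposition for honest definitions is false. Their question about finite sets is not the subject of this paper.

The closest negative result concerns cofinal families. Extending an argument of Chernikov and Simon (2013), Bays, Ben-Neria, Kaplan and Simon (2022, Proposition 3.3) showed that every cofinal family of finite subsets of $\aleph_\omega$ has infinite VC-dimension. This gives no lower bound for honest schemes, whose hypotheses may be infinite and are unconstrained outside $A$. Ben-David et al. (2019) found an independence phenomenon for a one-sided form of compression. It concerns the class of all finite sets of reals, which has infinite VC-dimension.

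Like those arguments, ours uses the idea of Kuratowski (1951) of choosing coordinates from the largest cardinal downwards. We also use a coloring theorem of Todorčević (1987) and the union bound behind $\varepsilon$-nets (Haussler and Welzl, 1987). The main task is to carry out such an argument using only samples realized by a class of fixed VC-dimension.

### 1.4. Structure of the Paper

Section 2 states the model theoretic consequence and is not needed for the construction. Section 3 contains definitions and combinatorial tools. Section 4 constructs the classes and proves Theorem 9. Section 5 gives the positive results and the applications, and Section 6 lists remaining questions. Two auxiliary proofs appear in the appendix.

## 2. NIP Formulas and Honest Definitions

A formula $\phi(x;y)$ is *NIP* in a structure $M$ if the sets $\phi(M;c)$ form a class of finite VC-dimension.

**Definition 1 (Honest definition)** *A formula $\psi(x;\boldsymbol z)$ is an honest definition of $\phi(x;c)$ over $A$ if for every finite $A_0\subseteq A$ there is a tuple $\boldsymbol d$ from $A$ such that*
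$$\phi(A_0;c)\subseteq\psi(A;\boldsymbol d)\subseteq\phi(A;c).$$
*It is a uniform honest definition of $\phi$ in $M$ if this holds for every $c$ in $M$ and every set $A$ in $M$ with at least two elements.*

Every NIP formula has a uniform honest definition (Bays, Kaplan and Simon, 2021, Corollary 5.23). When the whole structure is NIP, the formula $\psi$ is automatically NIP as well. In general one might hope to make $\psi$ NIP by adding Skolem functions, a well-ordering, or other relations. No such addition suffices.

**Theorem 2** *There are a structure $M$ and a formula $\phi(x;y)$ of VC-dimension 2 such that, for every expansion $M'$ of $M$:*

1. *no NIP formula of $M'$ is a uniform honest definition of $\phi$ in $M'$;*
2. *some model of the theory of $M'$ contains a set $A$ and an element $c$ such that no NIP formula is an honest definition of $\phi(x;c)$ over $A$.*

The proof is in Section 5.

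## 3. Preliminaries and Notations

We work in ZFC and write $[n]=\{1,\dots,n\}$. The set of finite sequences from $X$ is denoted $X^{<\omega}$. Recall that $\beth_0=\aleph_0$, $\beth_{j+1}=2^{\beth_j}$ and $\beth_\omega=\sup_j\beth_j$.

### 3.1. Honest Schemes

**Definition 3 (Honest scheme)** *An honest scheme for $(X,\mathcal C)$ consists of a nonempty countable set $Q$ and a function*
$$\rho:Q\times X^{<\omega}\to 2^X$$
*with the following property. For every $C\in\mathcal C$, every $A\subseteq X$ and every finite $F\subseteq A\cap C$, there are $q\in Q$ and $\boldsymbol d\in A^{<\omega}$ such that*
$$F\subseteq\rho(q,\boldsymbol d)\qquad\text{and}\qquad\rho(q,\boldsymbol d)\cap A\subseteq C.$$
*The dimension of the scheme is the VC-dimension of the range of $\rho$. The scheme is bounded if $Q$ is finite and $\boldsymbol d$ can always be chosen of length at most some fixed number.*

Taking $F=A_0\cap C$ gives a hypothesis that is correct on $A_0$. The labels of the retained points can be recorded in $q$. When describing a scheme, we let $\rho$ take the value $\emptyset$ on all inputs that are never used.

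### 3.2. Covers and Transversals

By Sauer's lemma, a class of VC-dimension at most $m$ has at most $(s+1)^m$ traces on a set of size $s$. In particular, Boolean combinations of boundedly many members of a class of finite VC-dimension again form such a class.

The following case of the $(p,k)$ theorem is used only in Section 5. For this formulation see Livni and Simon (2013, Theorem 20).

**Theorem 4 (Matoušek, 2004)** *For every $k$ there is a number $L$ with the following property. Let $\mathcal F$ have VC-dimension less than $k$, and let $F$ be a finite set. If every subset of $F$ of size at most $k$ lies in a member of $\mathcal F$, then $F$ is covered by $L$ members of $\mathcal F$.*

**Lemma 5** *For every $m\ge2$ there is $\ell=\ell(m)$ with the following property. Let $U_1,\dots,U_\ell$ be nonempty sets of size at most $m$. Let $\mathcal F$ be a family of VC-dimension at most $m$, each of whose members meets every $U_t$. Then there are $u_t\in U_t$ such that every member of $\mathcal F$ contains one of $u_1,\dots,u_\ell$.*

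**Proof** Choose $\ell$ with $(m\ell+1)^m(1-1/m)^\ell<1$, and choose the $u_t$ independently and uniformly. A fixed member of $\mathcal F$ misses all of them with probability at most $(1-1/m)^\ell$. The family has at most $(m\ell+1)^m$ traces on $\bigcup_tU_t$, so a union bound completes the proof. ■

### 3.3. Path Systems

We need a family of sets that is rigid enough to have small VC-dimension, yet rich enough for a diagonal argument.

**Definition 6 (Path system)** *Let $\lambda$ be an infinite cardinal and $N$ a positive integer. A $(\lambda,N)$ path system consists of a linearly ordered set $W$ with $|W|>\lambda$, a set $K$ of colors with $|K|=|W|$, and, for each color $r$, a family of partial functions from $W$ to $[N]$, called the paths of color $r$. We require the following.*

**(P1)** *If paths $p,p'$ of colors $r,r'$ are both defined at two elements $w<w'$, then $r=r'$, and $p,p'$ have the same restriction to $\{v:v<w\}$.*

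**(P2)** *Let $K_0\subseteq K$ have cardinality at most $\lambda$, and let sets $E_r\subseteq W$, for $r\in K_0$, cover all but finitely many elements of $W$. Then some $r\in K_0$ has this property: for every $\tau:E_r^{<\omega}\to[N]$ there are a path $p$ of color $r$ and elements $w_0,w_1,\ldots\in E_r$ such that*
$$p(w_k)=\tau(w_0,\dots,w_k)\qquad\text{for all }k<\omega.$$

*The system is strong if, in (P1), the paths have the same restriction to $\{v:v<w'\}$.*

Equality of restrictions includes equality of their domains. One of our two path systems comes from the following theorem.

**Theorem 7 (Todorčević, 1987)** *For every infinite regular cardinal $\lambda$ there is a function $f:[\lambda^+]^2\to\lambda^+$ that takes every value on the pairs from any unbounded subset of $\lambda^+$.*

**Lemma 8** *Let $\lambda$ be an infinite cardinal and $N$ a positive integer.*

1. *There is a strong $(\lambda,N)$ path system with $|W|=2^\lambda$.*
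2. *If $\lambda$ is regular, there is a $(\lambda,N)$ path system with $|W|=\lambda^+$.*

The proof is in Appendix A.1.

## 4. Main Result

**Theorem 9** *There are concept classes of each of the following kinds that have no honest scheme of finite dimension:*

1. *a class of VC-dimension at most 2 on a domain of cardinality $\beth_\omega$;*
2. *a class of VC-dimension at most 3 on a domain of cardinality $\aleph_\omega$.*

*This remains true if the requirement of Definition 3 is imposed only for countable sets $A$ with $A\cap C$ finite.*

By Proposition 17 below, the first class has VC-dimension exactly 2.

**Idea of proof** We want the hypotheses to cut every proper subset out of some $m$ points. We assign one cardinal to each subset and treat the cardinals in decreasing order. At each stage, a diagonal argument shows that some hypothesis must omit several points at once, although the sample contains at most one of them.

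We cannot apply this argument directly to the $m$ points we wish to shatter, since the concepts needed would themselves have large VC-dimension. Instead we maintain many candidate $m$-tuples, arranged in rows. Each concept involves only one of the $m$ positions in each row. The information carried by these positions is nested from row to row, which keeps the VC-dimension small. Lemma 5 then lets us pass from one position per row to whole rows. Only boundedly many rows are lost at each stage, so one row survives all stages.

We first construct the classes and bound their VC-dimension (Lemma 12). We then carry out a single stage (Lemma 14) and deduce the theorem.

Fix $m\ge2$. Put $n=2^m-1$, and list the nonempty subsets of $[m]$ as $I_1,\dots,I_n$. Let $\ell=\ell(m)$ be as in Lemma 5, and put $N=n\ell$. For $j\in[n]$ choose a $(\lambda_j,N)$ path system on a set $W_j$, where
$$\lambda_1=\aleph_0,\qquad\lambda_{j+1}=|W_j|.$$
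For part 1 of the theorem we use the strong systems of Lemma 8, so $|W_j|=\beth_j$. For part 2 we use the other systems, so $|W_j|=\aleph_j$.

**Definition 10 (Points)** *An array is a function $a$ on $[N]\times[n]$ with $a(t,j)\in W_j$. We call $t$ the row and $j$ the column of an entry. For $t\in[N]$ and $i\in[m]$, define the window*
$$V(t,i)=\{(s,j):s<t,\ j\in[n]\}\ \cup\ \{(t,j):i\in I_j\},$$
*and the point*
$$x(t,i,a)=\bigl(t,\ i,\ a|_{V(t,i)}\bigr).$$
*This point has row $t$ and position $i$. Let $X_m$ be the set of all such points.*

Thus $|X_m|=|W_n|$. Two features of the windows will be used. First, $V(s,i)\subseteq V(t,i')$ whenever $s<t$. Second, if $i\notin I_j$, then $x(t,i,a)$ does not depend on the entry $a(t,j)$.

Write $a[t,j\mapsto w]$ for the array obtained from $a$ by replacing that entry with $w$.

**Definition 11 (Templates and concepts)** *A $j$-template is a tuple $\theta=(e;a_1,\dots,a_N)$, where $e\in I_j^N$ and the arrays $a_1,\dots,a_N$ coincide on all columns greater than $j$. Its color consists of $e$ and the restrictions of $a_1,\dots,a_N$ to the columns at most $j$. There are $|W_j|$ such colors, and we identify them with the colors of the path system on $W_j$.*

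*An element $w\in W_j$ is fresh for $\theta$ if it does not occur in column $j$ of any $a_t$. Put*
$$x_\theta(t,w)=x\bigl(t,e_t,a_t[t,j\mapsto w]\bigr).$$
*For a path $p$ having the color of $\theta$, put*
$$P(\theta,p)=\{x_\theta(p(w),w):w\in\operatorname{dom}p,\ w\text{ is fresh for }\theta\}.$$

*Let $X$ be the disjoint union of the sets $X_m$ for $m\ge2$. The class $\mathcal C$ consists of the complements $X\setminus P(\theta,p)$, for all $m$, $j$, $\theta$ and $p$.*

The domain $X$ has cardinality $\beth_\omega$ in the first construction and $\aleph_\omega$ in the second.

**Lemma 12** *The class $\mathcal C$ has VC-dimension at most 3. If the path systems are strong, it has VC-dimension at most 2.*

**Proof** It suffices to bound the VC-dimension of the sets $P(\theta,p)$. Let $P=P(\theta,p)$, where $\theta$ is a $j$-template. Suppose that $P'=P(\theta',p')$ has two distinct points in common with $P$, say $x=x_\theta(t,w)$ and $x'=x_\theta(t',w')$ with $t\le t'$. Then $P$ and $P'$ lie in the same $X_m$. Also $w\ne w'$, since $t=p(w)$ and $t'=p(w')$.

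Both points have an entry at $(t,j)$. The entry of $x$ is $w$. The entry of $x'$ is $w'$ if $t=t'$, and is $a_{t'}(t,j)$ otherwise. In both cases it differs from $w$, in the second case by freshness. In columns greater than $j$, the two points agree wherever both have an entry. So $j$ is determined by the pair: it is the last column in which they disagree.

It follows that $\theta'$ is also a $j$-template. Reading the entry of $x$ at $(t,j)$ and that of $x'$ at $(t',j)$, we see that $p'$ is defined at $w$ and $w'$. By (P1), the templates have the same color. Hence they have the same fresh elements and can differ only in columns greater than $j$.

Call a row $s$ *shared* if the two templates agree on the part of $V(s,e_s)$ in columns greater than $j$. The row of every point of $P\cap P'$ is shared. Since the windows are nested, every row preceding a shared row is shared. Finally,
$$x_\theta(s,v)\in P,\quad s\text{ shared},\quad p'(v)=p(v)\quad\Longrightarrow\quad x_\theta(s,v)=x_{\theta'}(s,v)\in P'.\tag{1}$$

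A shattered set lies in some $P$. Consider four distinct points $x_h=x_\theta(t_h,w_h)$ of $P$. Number them so that $w_3,w_4$ are the two largest of the $w_h$, and $t_1\le t_2$. Suppose $P'$ contains $x_2,x_3,x_4$. Applying (P1) to $w_3,w_4$ gives $p'(w_1)=p(w_1)$. Row $t_2$ is shared, and hence so is row $t_1$. By (1), $x_1\in P'$. The four points are therefore not shattered.

If the systems are strong, consider three points of $P$, numbered so that $w_3$ is largest and $t_1\le t_2$. If $P'$ contains $x_2,x_3$, the strong form of (P1) gives $p'(w_1)=p(w_1)$. Again $x_1\in P'$, so the three points are not shattered. ■

Now let $\rho$ be an honest scheme for $\mathcal C$, in the restricted sense of Theorem 9, and let $\mathcal H$ be its range. Fix $m\ge2$, assume that $\mathcal H$ has VC-dimension at most $m$, and use the notation associated with $X_m$.

**Definition 13 (Bad row)** *An array $a$ is successful at $(t,j)$ if some $R\in\mathcal H$ satisfies*
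$$x(t,i,a)\in R\iff i\notin I_j\qquad\text{for all }i\in[m].$$
*Let $g$ be an assignment of all entries in the columns greater than $j$. Row $t$ is bad for $(j,g)$ if there is $\boldsymbol v\in W_j^{t-1}$ such that, for every $w\in W_j$, some array extends $g$, has column $j$ beginning with $(\boldsymbol v,w)$, and is not successful at $(t,j)$.*

**Lemma 14** *For every $j$ and $g$, fewer than $\ell$ rows are bad for $(j,g)$.*

**Proof** Suppose that $T$ is a set of $\ell$ bad rows, with witnesses $\boldsymbol v_t$ for $t\in T$. Fix an element $o\in W_j$. Let $W'$ be obtained from $W_j$ by removing $o$ and the finitely many entries of the $\boldsymbol v_t$.

*Step 1: a template for each $w\in W'$.* For $t\in T$, badness gives an array that extends $g$, has column $j$ beginning with $(\boldsymbol v_t,w)$, and is not successful at $(t,j)$. Success at $(t,j)$ depends only on the first $t$ rows. We may therefore take this array to be $a_t^w[t,j\mapsto w]$, where $a_t^w$ extends $g$ and has column $j$ equal to $(\boldsymbol v_t,o,\dots,o)$. For $t\notin T$, let $a_t^w$ be a fixed array extending $g$ whose column $j$ is constantly $o$.

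Define
$$F_w=\{x(t,i,a_t^w):t\in T,\ i\notin I_j\},$$
$$U_t^w=\{x(t,i,a_t^w[t,j\mapsto w]):i\in I_j\}\qquad(t\in T).$$
For $i\notin I_j$ we have $x(t,i,a_t^w)=x(t,i,a_t^w[t,j\mapsto w])$. Since the chosen arrays are not successful, every $R\in\mathcal H$ containing $F_w$ meets every $U_t^w$.

Apply Lemma 5 to the family of these $R$. It selects a position $e_t^w\in I_j$ for each $t\in T$. Choose $e_t^w\in I_j$ arbitrarily for the other rows. We obtain a $j$-template $\theta^w=(e^w;a_1^w,\dots,a_N^w)$, for which $w$ is fresh, such that
$$R\in\mathcal H,\quad F_w\subseteq R\quad\Longrightarrow\quad x_{\theta^w}(t,w)\in R\ \text{ for some }t\in T.\tag{2}$$

*Step 2: a single template.* The columns from $j$ onwards in $\theta^w$ do not depend on $w$. There are at most $\lambda_j$ possibilities for $e^w$ and the earlier columns. Thus at most $\lambda_j$ templates occur, and distinct ones have distinct colors.

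The sets $E_\theta=\{w\in W':\theta^w=\theta\}$ cover $W'$. Fix a template $\theta$ whose color and set $E_\theta$ satisfy the conclusion of (P2). The finite set $F_w$ is the same for all $w\in E_\theta$. Call it $F$.

*Step 3: diagonalization.* Introduce formal symbols $\xi_0,\xi_1,\dots$. There are countably many pairs $(q,\boldsymbol d)$ with $q\in Q$ and $\boldsymbol d$ a finite sequence from $F\cup\{\xi_0,\xi_1,\dots\}$. List them as $(q_k,\boldsymbol d_k)$, $k<\omega$, so that $\boldsymbol d_k$ mentions only symbols $\xi_h$ with $h<k$. This is possible by inserting pairs with the empty sequence where necessary.

We define $\tau$ on nonempty finite sequences from $E_\theta$ by recursion on length; its value on the empty sequence is irrelevant. Given $w_0,\dots,w_k$, put
$$x_h=x_\theta\bigl(\tau(w_0,\dots,w_h),w_h\bigr)\qquad(h<k).$$
Let $R_k$ be the value of $\rho$ at $(q_k,\boldsymbol d_k)$ after each $\xi_h$ is replaced by $x_h$. If $F\subseteq R_k$, use (2) to choose $t$ with $x_\theta(t,w_k)\in R_k$, and set $\tau(w_0,\dots,w_k)=t$. Otherwise set this value to 1.

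By (P2) there are a path $p$ with the color of $\theta$ and a sequence $w_0,w_1,\ldots\in E_\theta$ with $p(w_k)=\tau(w_0,\dots,w_k)$. The resulting points $x_k$ all belong to $P(\theta,p)$, and
$$F\subseteq R_k\quad\Longrightarrow\quad x_k\in R_k.\tag{3}$$
The set $F$ is disjoint from $P(\theta,p)$, because the positions of its points lie outside $I_j$. Put
$$C=X\setminus P(\theta,p),\qquad A=F\cup\{x_k:k<\omega\}.$$
Then $A$ is countable and $A\cap C=F$. The scheme must name, using finitely many points of $A$, a set that contains $F$ and contains no $x_k$. Every set it can name from $A$ is one of the $R_k$. This contradicts (3). ■

**Proof of Theorem 9** The cardinalities were computed above, and Lemma 12 bounds the VC-dimensions. Suppose that there is an honest scheme of finite dimension $D$, and take $m=D+2$.

We build an array $a$ one column at a time, in the order $j=n,n-1,\dots,1$. Let $g_j$ denote the columns greater than $j$, which have already been chosen. Fill column $j$ in the order $t=1,\dots,N$.

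If row $t$ is bad for $(j,g_j)$, choose $a(t,j)$ arbitrarily. Otherwise, apply the negation of badness to $\boldsymbol v=(a(1,j),\dots,a(t-1,j))$. It gives $w$ such that *every* array extending $g_j$ whose column $j$ begins with $(\boldsymbol v,w)$ is successful at $(t,j)$. Set $a(t,j)=w$.

By Lemma 14, at most $n(\ell-1)<N$ rows are bad at one or more stages. Let $t$ be a row that is never bad. The completed array is successful at $(t,j)$ for every $j$. Hence $\mathcal H$ cuts every proper subset out of the $m$ distinct points
$$x(t,1,a),\ \dots,\ x(t,m,a).$$
In particular it shatters $m-1=D+1$ of them, a contradiction. ■

## 5. Applications and Examples

We first show that the domain of a counterexample has to be large. A family of finite subsets of $X$ is *cofinal* if every finite subset of $X$ lies in one of its members.

**Proposition 15** *Suppose that $X$ has a cofinal family of finite sets with finite VC-dimension. Then every class of finite VC-dimension on $X$ has a bounded honest scheme of finite dimension. In particular, this holds when $|X|\le\aleph_1$.*

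**Proof** Let the cofinal family have VC-dimension less than $k$. For each $\boldsymbol z\in X^k$, fix a member $G(\boldsymbol z)$ containing the entries of $\boldsymbol z$.

Let $C,A,F$ be given. If $F$ is empty, output $\emptyset$. Otherwise Theorem 4 gives $\boldsymbol z_1,\dots,\boldsymbol z_L\in F^k$ such that the finite set $G=\bigcup_iG(\boldsymbol z_i)$ contains $F$.

Moran and Yehudayoff (2016) give, for every class of finite VC-dimension, a bounded compression scheme for finite samples whose hypotheses are majority votes of boundedly many concepts. Apply it to $A\cap G$, labeled by $C$, and let $H$ be the resulting hypothesis. Output $H\cap G$. This set is named by boundedly many points of $A$ and bounded additional information, and
$$(H\cap G)\cap A=C\cap A\cap G.$$
It therefore contains $F$ and is honest. All outputs are bounded Boolean combinations of concepts and members of the cofinal family, so the dimension is finite.

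For the last assertion, Bays, Ben-Neria, Kaplan and Simon (2022) construct a cofinal family of finite subsets of $\omega_1$ with finite VC-dimension. Its traces give such a family on any subset of $\omega_1$. ■

Ben-Neria, Kaplan and Peterzil (2025) show, for each finite $n$, that it is consistent for $\aleph_n$ to carry a cofinal family of finite sets of VC-dimension $n+1$. Together with Proposition 15, their result shows that no fixed $\aleph_n$ can replace $\aleph_\omega$ in a ZFC proof of Theorem 9.

**Corollary 16** *If ZFC is consistent, it neither proves nor refutes the following statement: every concept class of finite VC-dimension on $\mathbb R$ has an honest scheme of finite dimension.*

**Proof** Under the continuum hypothesis the statement follows from Proposition 15. If $2^{\aleph_0}>\aleph_\omega$, identify the domain $X$ of the second class in Theorem 9 with a subset of $\mathbb R$. An honest scheme on $\mathbb R$ restricts to one on $X$ without increasing its dimension, so the statement fails. Both assumptions are consistent relative to ZFC, by the theorems of Gödel and Cohen. ■

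The VC-dimension in the first part of Theorem 9 is the smallest possible.

**Proposition 17** *Every class of VC-dimension at most 1 has a bounded honest scheme of finite dimension.*

The proof is in Appendix A.2. We finish with the model theoretic application.

**Proof of Theorem 2** Let $(X,\mathcal C)$ be the first class of Theorem 9. Let $M$ be the two-sorted structure $(X,\mathcal C;\in)$, and let $\phi(x;y)$ be $x\in y$. An NIP uniform honest definition in an expansion $M'$ would give an honest scheme of finite dimension, once we add the empty set and the singletons to handle $|A|\le1$. This proves part 1.

For part 2 we follow the uniformization argument of Chernikov and Simon (2015). Add a predicate $A$ on points and a constant $c$ for a concept. For each NIP formula $\psi(x;\boldsymbol z)$ of $M'$, choose $k_\psi$ greater than its VC-dimension. Let $\sigma_\psi$ be the first order sentence stating that any $k_\psi$ points of $\phi(A;c)$, not necessarily distinct, lie in some set $\psi(A;\boldsymbol d)\subseteq\phi(A;c)$ with $\boldsymbol d$ from $A$.

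It suffices to show that the sentences $\neg\sigma_\psi$ are jointly consistent with the theory of $M'$. If they are not, compactness gives $\psi_1,\dots,\psi_s$ such that every choice of $A$ and $c$ in $M'$ satisfies some $\sigma_{\psi_i}$. By Theorem 4, every finite subset of $\phi(A;c)$ is then covered by boundedly many honest instances of $\psi_i$ with parameters in $A$. These bounded unions form an honest scheme of finite dimension, contradicting Theorem 9. ■

## 6. Discussion

The assumption of Livni and Simon is unnecessary for bounded compression, and it is unnecessary for honesty. Theorem 9 shows that some assumption beyond finite VC-dimension is needed if hypotheses that are honest on infinite sets are to form a class of finite VC-dimension. The obstruction does not come from the size of the compressed sample or from the language used for reconstruction.

Two quantitative questions remain. First, our examples optimize the VC-dimension and the cardinality separately. Under the generalized continuum hypothesis, the first has VC-dimension 2 and cardinality $\aleph_\omega$. We do not know whether ZFC alone gives such an example.

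Second, the proof applied to $X_m$ alone gives a class of VC-dimension at most 3 on $\aleph_{2^m-1}$ points whose honest schemes all have dimension at least $m-1$. The required dimension on $\aleph_n$ therefore grows at least logarithmically in $n$. We do not know whether this rate is optimal.

Our classes are also far from the geometric examples that motivated honest compression. It would be interesting to know whether a Borel class on the real line can be a counterexample when the continuum is large.

## Appendix A.

### A.1. A proof of Lemma 8

*Part 1.* Let $|K|=2^\lambda$, and let $W$ consist of all sequences of ordinal length less than $\lambda^+$ over the alphabet $K\times[N]$. Then $|W|=2^\lambda$. Order $W$ linearly so that shorter sequences come first. For $r\in K$ and $b\in W$, define a path of color $r$ by
$$p_{r,b}(w)=t\iff w^\frown(r,t)\text{ is an initial segment of }b.$$

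Suppose that $p_{r,b}$ and $p_{r',b'}$ are defined at $w<w'$. Then $w$ is a proper initial segment of $w'$, which is an initial segment of both $b$ and $b'$. The letter following $w$ in $w'$ shows that $r=r'$. Any $v<w'$ in the domain of either path is a proper initial segment of $w'$. Whether each path is defined at such a $v$, and its value there, are determined by the letter following $v$ in $w'$. This proves the strong form of (P1).

For (P2) we use a Baire category argument. We claim that there are $r\in K_0$ and $u\in W$ such that every extension of $u$ has an extension in $E_r$. Suppose not. Start with a sequence longer than the finitely many uncovered ones, and go through $K_0$ in a well-ordering of length at most $\lambda$. At the step for $r$, extend the current sequence to one that has no extension in $E_r$. Take unions at limit steps and at the end. Since $\lambda^+$ is regular, all these sequences belong to $W$. The final one lies in no $E_r$ and is not among the uncovered sequences, a contradiction.

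Fix such $r$ and $u$, and let $\tau$ be given. Choose $w_0\in E_r$ extending $u$. Having chosen $w_k$, choose $w_{k+1}\in E_r$ extending
$$w_k^\frown\bigl(r,\tau(w_0,\dots,w_k)\bigr).$$
The union $b$ of the $w_k$ belongs to $W$, and $p_{r,b}$ is the required path.

*Part 2.* Let $W=K=\lambda^+$, with the usual order. There are $\lambda^+$ pairs $(r,s)$ with $r\in K$ and $s$ a finite partial function from $W$ to $[N]$. We may therefore regard the function $f$ of Theorem 7 as taking these pairs as its values. A path of color $r$ is a partial function $p$ whose domain has order type $\omega$ and which satisfies
$$f(\{w,w'\})=\bigl(r,\ p|_{\{v:v<w\}}\bigr)\qquad\text{for all }w<w'\text{ in }\operatorname{dom}p.$$
Property (P1) is immediate.

For (P2) we argue as in the Erdős–Dushnik–Miller theorem (Dushnik and Miller, 1941). If $B\subseteq\lambda^+$ is unbounded and $\gamma$ is a value of $f$, then there is $w\in B$ for which
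$$\{w'\in B:w'>w,\ f(\{w,w'\})=\gamma\}$$
is unbounded. Otherwise, by regularity of $\lambda^+$, we could recursively choose $\lambda^+$ increasing elements of $B$, each above the bounded sets associated with its predecessors. No pair of them would have value $\gamma$, contradicting Theorem 7.

Since $|K_0|\le\lambda$, some $E_r$ is unbounded. Given $\tau$, start with $B_0=E_r$ and the empty function $s_0$. Choose $w_k\in B_k$ so that
$$B_{k+1}=\{w'\in B_k:w'>w_k,\ f(\{w_k,w'\})=(r,s_k)\}$$
is unbounded. Let $s_{k+1}$ extend $s_k$ by $w_k\mapsto\tau(w_0,\dots,w_k)$. The union of the $s_k$ is a path of color $r$ with the required values. ■

### A.2. A proof of Proposition 17

We use the tree representation of classes of VC-dimension 1 (see Ben-David, 2015). We may assume that $\mathcal C$ is nonempty. Fix $C_0\in\mathcal C$, and put $\mathcal D=\{C\triangle C_0:C\in\mathcal C\}$. This family has VC-dimension at most 1 and contains $\emptyset$.

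For $x,y\in\bigcup\mathcal D$, write $x\preceq y$ if every member of $\mathcal D$ containing $y$ contains $x$. Write $x\prec y$ if, in addition, $y\not\preceq x$. Points outside $\bigcup\mathcal D$ are regarded as comparable with nothing. Two points in a common member of $\mathcal D$ are comparable, since otherwise they are shattered. Thus every member of $\mathcal D$, and every set $\{x:x\preceq y\}$ or $\{x:x\prec y\}$, is a downward closed chain. Such chains form a family of VC-dimension at most 1. Any two sets $\{x:y\preceq x\}$ are nested or disjoint, so these also form a family of finite VC-dimension.

Let $C,A,F$ be given, and put
$$D=C\triangle C_0,\qquad F_1=F\cap C_0,\qquad B=A\cap C_0\cap D.$$
The set $F\setminus C_0$ is a finite subset of the chain $D$. If it is empty, put $Y=\emptyset$. Otherwise put $Y=\{x:x\preceq y\}$, where $y$ is a greatest element of $F\setminus C_0$. In both cases
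$$F\setminus C_0\subseteq Y\setminus C_0\subseteq C.$$

Next we find a set $Z$ containing $B$ and disjoint from $F_1$. Since $F_1$ is disjoint from $D$, no element of $F_1$ is below an element of $B$. There are three cases.

1. If $B$ is empty, take $Z=\emptyset$.
2. Suppose that $B$ is nonempty and has an upper bound in $F_1$. Choose a minimal such upper bound $z$, and take $Z=\{x:x\prec z\}$. This set contains $B$. An element of $F_1\cap Z$ would be comparable with every element of $B$, and hence above all of them, contradicting minimality.
3. Suppose that $B$ is nonempty and has no upper bound in $F_1$. Since $B$ is a chain and $F_1$ is finite, some $b\in B$ is below no element of $F_1$. Let $Z$ be the set of points comparable with $b$.

Output $(Y\setminus C_0)\cup(C_0\setminus Z)$. This set contains $F$, is honest on $A$, and is named by at most two points of $A$ and bounded additional information. The outputs are bounded Boolean combinations of $C_0$ and members of the two families above, so the scheme has finite dimension. ■
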